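# A qualified polynomial optimal control problem whose value function has no second-order expansion at any point of an interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonnans, Pfeiffer and Serea expanded to second order the value $V(\theta)$ of a relaxed optimal control problem with final-state constraints. We ask how much of their result survives, at least for most values of $\theta$, when their sufficient condition is weakened. For smooth data and classical solutions inside the control ball, qualification and ordinary quadratic growth give the expansion outside a countable set of parameters. In the opposite direction, we construct polynomial problems whose value on $(0,1)$ is a function of Takagi type. All solutions are classical and qualified, their Pontryagin and Lagrange multipliers coincide, and growth of a fixed finite order holds for almost every $\theta$. Yet $V$ has a second-order expansion at no point, on either side. Any prescribed rate for the remainder of the first-order expansion can be made to fail everywhere, with fixed degrees and dimensions.

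## 1 Formulation of the problem

### 1.1 Setting

We use the framework of [1]. Let $\mathcal M^Y(B_R)$ be the set of Young measures on $[0,T]$ with values in the closed ball $B_R\subset\mathbb R^m$. A classical control is identified with its family of Dirac masses. For $\theta$ in an open interval, the trajectory $y[\mu,\theta]$ solves

$$\dot y_t=\int_{B_R}f(u,y_t,\theta)\,d\mu_t(u),\qquad y_0=y^0(\theta).$$

With $K=\{0_{n_E}\}\times\mathbb R_+^{n_I}$, the value function is

$$V(\theta)=\operatorname*{Min}_{\mu\in\mathcal M^Y(B_R)}\ \phi(y_T[\mu,\theta],\theta)\quad\text{s.t. }\ \Phi(y_T[\mu,\theta],\theta)\in K.\tag{$\mathcal P_\theta$}$$

Throughout, the data are $C^\infty$, and the trajectories are bounded uniformly in $\mu$ and locally uniformly in $\theta$. We write $d_1,d_2$ for the transportation distances. Thus $d_i(\mu,\bar u)^i=\int_0^T\!\int|u-\bar u_t|^i\,d\mu_t(u)\,dt$ when $\bar u$ is classical.

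A solution $\bar u$ has **growth of order $\kappa$** if, for some $c>0$,

$$\phi(y_T[\mu,\theta],\theta)\ge V(\theta)+c\,d_2(\mu,\bar u)^\kappa\quad\text{for all feasible }\mu .$$

### 1.2 Qualification and multipliers

Let $\bar u$ be a classical solution of $(\mathcal P_\theta)$ with $\|\bar u\|_\infty<R$ and trajectory $\bar y$. Unless indicated, the data are evaluated along this solution. Define $\xi[\mu]$ by

$$\dot\xi_t=f_y\xi_t+\int\big(f(u,\bar y_t,\theta)-f(\bar u_t,\bar y_t,\theta)\big)\,d\mu_t(u),\qquad \xi_0=0,$$

and let $\mathcal C$ be the closed cone generated by the vectors $\xi_T[\mu]$. The **qualification condition** is

$$0\in\operatorname{int}\,(\Phi+\Phi_y\,\mathcal C-K).\tag{Q}$$

Set $H[p]=\langle p,f\rangle$. For $\lambda\in N_K(\Phi)$, the costate $p^\lambda$ solves $-\dot p=H_y[p]$ with $p_T=(\phi+\lambda\Phi)_y$. We say that $\lambda$ is

- ▷ a **Lagrange multiplier**, $\lambda\in\Lambda^L$, if $H_u[p_t^\lambda]=0$ for a.a. $t$;
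- ▷ a **Pontryagin multiplier**, $\lambda\in\Lambda^P$, if $\bar u_t$ minimizes $H[p_t^\lambda](\cdot,\bar y_t,\theta)$ on $B_R$ for a.a. $t$.

The derivative of the Lagrangian with respect to the parameter is

$$L_\theta(\lambda)=p_0^\lambda y^0_\theta+\int_0^TH_\theta[p^\lambda_t]\,dt+(\phi+\lambda\Phi)_\theta .$$

Fix a sign, and perturb $\theta$ into $\theta\pm h$ with $h\ge0$. The assumption $\mathrm{Val}(SLP)=\mathrm{Val}(LP)$ of [1] has the dual form

$$\max_{\lambda\in\Lambda^P}\pm L_\theta(\lambda)=\sup_{\lambda\in\Lambda^L}\pm L_\theta(\lambda).\tag{E}$$

Let $S^\pm\subset\Lambda^P$ be the set of maximizers on the left.

For a Young measure $\nu$ on $\mathbb R^m$ with $\|\nu\|_2^2=\iint|u|^2d\nu_t\,dt<\infty$, let $\hat y$ solve $\dot{\hat y}_t=f_y\hat y_t+f_u\int u\,d\nu_t$ with $\hat y_0=0$. We call $\nu$ **critical** if $\phi_y\hat y_T\le0$ and $\Phi_y\hat y_T\in T_K(\Phi)$. Put

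$$\Omega[\lambda](\nu)=(\phi+\lambda\Phi)_{yy}(\hat y_T)^2+\int_0^T\!\!\int H_{(u,y)^2}[p_t^\lambda](u,\hat y_t)^2\,d\nu_t(u)\,dt .$$

The **strong second-order sufficient condition** (S) requires $\alpha>0$ such that, for all $\mu$ and all critical $\nu$,

$$\sup_{\lambda\in S^\pm}\iint\big(H[p^\lambda_t](u,\bar y_t,\theta)-H[p^\lambda_t](\bar u_t,\bar y_t,\theta)\big)\,d\mu_t\,dt\ge\alpha\, d_2(\mu,\bar u)^2,\qquad \sup_{\lambda\in S^\pm}\Omega[\lambda](\nu)\ge\alpha\|\nu\|_2^2 .$$

### 1.3 Known estimates

Assume (Q). The following facts come from [1]. They are needed only in Section 5.

- ▷ **(F1)** If $d_1(\mu,\bar u)$ and $|\theta'-\theta|$ are small, then some $\mu'$ feasible for $(\mathcal P_{\theta'})$ satisfies $d_1(\mu,\mu')\le C\operatorname{dist}(\Phi(y_T[\mu,\theta'],\theta'),K)$.
- ▷ **(F2)** Under (E),
$$V(\theta\pm h)\le V(\theta)+h\max_{\Lambda^P}(\pm L_\theta)+\tfrac12h^2Q^\pm+o(h^2).$$
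Here $Q^\pm$ is the infimum, over the solutions $\nu$ of the standard linearized problem, of the maximum over $S^\pm$ of the Hessian of the Lagrangian in the direction $(\nu,\pm1)$. For data independent of $\theta$, it equals $\inf_{\nu\text{ critical}}\max_{\Lambda^P}\Omega[\lambda](\nu)$.
- ▷ **(F3)** Under (E) and (S), $Q^\pm$ is finite and (F2) is an equality.

In [1], the trajectories are restricted to a uniform neighborhood of $\bar y$. When $\bar u$ is the unique solution, this does not change $V$ near $\theta$. Indeed, (F1) makes $V$ upper semicontinuous at $\theta$. By compactness, the perturbed solutions then converge weakly-$*$ to $\bar u$, hence in $d_1$, and their trajectories converge uniformly.

### 1.4 Results

**Theorem A.** *There exist integers $d$ and $\kappa$ with the following property. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0^+)=0$. Then there exist $R_0>0$ and a family $(\mathcal P_\theta)_{\theta\in(0,1)}$ with 31 states, 26 controls, two inequality constraints and polynomial data of degree at most $d$, in which $\theta$ only shifts the two constraints, such that the following holds for every $R>R_0$.*

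1. *For some $c_j\ge0$ with $\sum c_j\le1$,*
$$V(\theta)=\sum_{j\ge0}c_j\operatorname{dist}(\theta,2^{-j}\mathbb Z).$$
2. *For every $\theta\in(0,1)$, every $D\in\mathbb R$ and both signs,*
$$\limsup_{h\downarrow0}\frac{|V(\theta\pm h)-V(\theta)-Dh|}{h\,\omega(h)}=+\infty .$$
3. *Problem $(\mathcal P_\theta)$ has two solutions if $\theta$ is dyadic, and one otherwise. They are classical, bounded by $R_0$ and independent of $R$. Each satisfies (Q) and $\Lambda^P=\Lambda^L$, hence (E) for both signs.*
4. *For almost every $\theta$, the solution has growth of order $\kappa$.*

For instance, take $\omega(h)=1/|\log h|$ near $0$. Then $V$ has no first-order expansion with remainder $O(h^{1+\epsilon})$, for any $\epsilon>0$ and at any point. Among Lipschitz functions, which are differentiable almost everywhere, assertion 2 is the worst possible behavior.

Growth of order two leads to the opposite conclusion.

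**Theorem B.** *In the setting of Section 1.1, let $\Theta_2$ be the set of $\theta$ for which $(\mathcal P_\theta)$ has a classical solution with $\|\bar u\|_\infty<R$, satisfying (Q) and having growth of order $2$. For all $\theta\in\Theta_2$ outside a countable set, (E) and (S) hold for both signs, $V$ is differentiable at $\theta$, and*

$$V(\theta\pm h)=V(\theta)\pm hV'(\theta)+\tfrac12h^2Q^\pm+o(h^2).$$

Our $\kappa$ is large. We do not determine the order of growth at which the transition between the two theorems occurs.

### 1.5 Motivations and earlier work

Several facts suggest that second-order expansions should exist at most parameters without any sufficient condition.

- ▷ Without final-state constraints, $V$ is semiconcave, hence twice differentiable almost everywhere [3].
- ▷ The value of a polynomial program in finite dimension is semialgebraic, hence piecewise analytic in a scalar parameter. Second-order conditions also hold generically in finite dimension [4, 12].
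- ▷ If the distance from a point in a complete sub-Riemannian manifold is differentiable almost everywhere, then it is smooth on an open set of full measure [11].

Theorem A shows that no such principle holds for $(\mathcal P_\theta)$, even with qualification and polynomial data.

The closest constructions concern the failure of Sard's theorem. Kupka [6] used cubics with two critical points to encode binary digits in the critical values of a polynomial on $\ell^2$; see [7] for sharp versions. Sub-Riemannian endpoint maps without the Sard property were recently obtained in [8, 13], and the singular curves of [13] make infinitely many binary choices. We borrow Kupka's device. The additional task here is to make all the encoded curves global solutions of a qualified polynomial problem, and to compute its value exactly. We do not know of an earlier example with these properties.

Three other ingredients are classical: the Takagi class [5], Stepanoff flows [9], and the correction of a functional by an adjoint-weighted residual [10]. The general theory behind (F2) and (F3) is in [2].

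## 2 Methodology of the construction

We first build an infinite-horizon system whose trajectories are indexed by binary sequences. Two discounted integrals along a trajectory give a point on the graph of the desired function. We then compress the half-line into $(0,1]$ and penalize the equations. A polynomial penalty is only quadratic in the residuals, so we correct the two integrals to make their errors quadratic too.

### 2.1 A model on the half-line

Primes denote derivatives with respect to $\sigma\ge0$. Set

$$\beta=\frac{\log2}{\pi},\qquad\gamma=\frac\beta N,\qquad I_j=[j\pi,(j+1)\pi],$$

where $N\ge11$ is a numerical integer fixed in Section 4. For $x=(a,b,q_1,q_2,r,A)\in\mathbb R^2\times\mathbb C^2\times\mathbb R^2\simeq\mathbb R^8$ and $z\in\mathbb R$, put

$$g=2-\operatorname{Re}q_1-\operatorname{Re}q_2,\qquad B=\tfrac12z(3a^2-z^2).$$

Let $x'=F(x,z)$ be the polynomial system

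$$a'=b,\quad b'=-a,\quad q_1'=i\varepsilon gq_1,\quad q_2'=i\sqrt2\,\varepsilon gq_2,\quad r'=-\varepsilon gr,\quad A'=\varepsilon grB .$$

Its initial point is $x_0=(0,1,q^0_1,q_2^0,1,0)$, where $|q_1^0|=|q_2^0|=1$.

For $s\in\{-1,1\}^{\mathbb N}$, define $z^s=s_j|\sin\sigma|$ on $I_j$, and let $x^s$ be the corresponding solution. Along it,

$$a=\sin\sigma,\quad b=\cos\sigma,\quad q=(q^0_1e^{i\vartheta},q^0_2e^{i\sqrt2\vartheta}),\quad r=e^{-\vartheta},\quad B=s_j|\sin\sigma|^3\ \text{ on }I_j,$$

where $\vartheta'=\varepsilon g\ge0$ and $\vartheta(0)=0$. The function $\vartheta$ does not depend on $s$. We set

$$c_j=\int_{I_j}\vartheta'e^{-\vartheta}|\sin\sigma|^3\,d\sigma,\qquad \mathcal T(\theta)=\sum_{j\ge0}c_j\operatorname{dist}(\theta,2^{-j}\mathbb Z).$$

Since $\sum c_j\le1$, the function $\mathcal T$ is 1-Lipschitz and $|A|\le1$. Thus every component of $(x^s,z^s)$ has modulus at most 1, whatever $\varepsilon>0$ and $q^0$ are.

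The field $F$ is a skew-symmetric linear field plus $\varepsilon$ times a fixed polynomial field. We can therefore fix $\varepsilon\in(0,1/(4\pi)]$, independently of $q^0$ and $s$, such that

$$\langle F(x,z^s)-F(x^s,z^s),x-x^s\rangle\le\gamma|x-x^s|^2\quad\text{whenever }|x-x^s|\le1.\tag{1}$$

In particular, the fundamental matrix of $F_x(x^s,z^s)$ satisfies

$$|\Gamma(\tau,\sigma)|\le e^{\gamma(\tau-\sigma)}\quad\text{for }\tau\ge\sigma.\tag{2}$$

### 2.2 Choice of the coefficients

**Lemma 1.** *One can choose $q^0$ so that $\limsup_j c_j/\omega(2^{1-j})=+\infty$. For this choice, $\mathcal T$ has property 2 of Theorem A.*

*Proof.* Each $c_j$ is continuous in $q^0$, so the sets

$$U_n=\{q^0:\ c_j>n\,\omega(2^{1-j})\text{ for some }j\ge n\}$$

are open in the torus. By Baire's theorem, the first claim follows if they are dense.

The points $q^*=(e^{-i\vartheta_0},e^{-i\sqrt2\vartheta_0})$ with $\vartheta_0>0$ are dense. Fix one. On the torus, $g$ vanishes only at $(1,1)$. For $q^0=q^*$, the value $\vartheta_0$ is an equilibrium of the equation for $\vartheta$, so $\vartheta<\vartheta_0$ at all times.

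Now let $q^0$ tend to $q^*$ outside the null set $\{(e^{i\tau},e^{i\sqrt2\tau}):\tau\in\mathbb R\}$. The equation for $\vartheta$ then has no equilibrium, so $\vartheta$ reaches $\vartheta_0+\pi$ in some interval $I_j$. By continuous dependence, $j\to\infty$ as $q^0\to q^*$.

Since $\vartheta'\le4\varepsilon\le1/\pi$, we have $|\vartheta-\vartheta_0-\pi|\le1$ on $I_j$. For $q^0$ close to $q^*$, this gives $\operatorname{Re}q_1\le0$ and $g\ge1$ on $I_j$. Hence $c_j\ge\varepsilon e^{-\vartheta_0-5}$. As $\omega(2^{1-j})\to0$, the point $q^0$ eventually belongs to $U_n$. This proves density.

For the second claim, fix $\theta$, $D$ and a sign. Between $\theta$ and $\theta\pm2^{1-j}$ lies a dyadic interval $[\theta_1,\theta_2]$ of length $2^{-j}$. The terms of $\mathcal T$ of index less than $j$ are affine on it. Those of index greater than $j$ vanish at its endpoints and midpoint. Therefore

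$$\mathcal T\Big(\frac{\theta_1+\theta_2}2\Big)-\frac{\mathcal T(\theta_1)+\mathcal T(\theta_2)}2=c_j2^{-j-1}.$$

If $c_j>0$, one of these three points is of the form $\theta\pm h$, with $0<h\le2^{1-j}$ and $|\mathcal T(\theta\pm h)-\mathcal T(\theta)-Dh|\ge c_j2^{-j-2}$. The quotient in property 2 is then at least $c_j/(8\omega(2^{1-j}))$. ∎

We fix such a $q^0$.

### 2.3 Two discounted integrals

Let $\theta(s)=\frac12+\sum_{j\ge0}s_j2^{-j-2}$. This is the number with binary digits $(1+s_j)/2$. With $Z_0=4\int_0^\pi e^{-\beta\sigma}\sin^3\sigma\,d\sigma$, define

$$\ell_1(x,z)=\frac\beta2+\frac B{Z_0},\qquad \ell_2(x,z)=\beta C_0-\frac{AB}{Z_0},\qquad J_i(s)=\int_0^\infty e^{-\beta\sigma}\ell_i(x^s,z^s)\,d\sigma .$$

**Lemma 2.** *For a suitable constant $C_0$ and all $s$, we have $J_1(s)=\theta(s)$ and $J_2(s)=\mathcal T(\theta(s))$.*

*Proof.* Since $e^{-\beta\pi}=1/2$, we have $\int_{I_j}e^{-\beta\sigma}B/Z_0=s_j2^{-j-2}$. This gives $J_1$.

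On $I_j$, the state $A$ equals $\sum_{i<j}c_is_i$ plus $s_j$ times a function independent of $s$. Put $t_i=\sum_{j\ge i}s_j2^{-j-2}$. Since $s_j^2=1$,

$$\int_0^\infty e^{-\beta\sigma}\frac{AB}{Z_0}\,d\sigma=\text{const}+\sum_ic_is_it_{i+1}.$$

The number $\theta(s)-t_i$ is an odd multiple of $2^{-i-1}$, and $|t_i|=s_it_i=2^{-i-2}+s_it_{i+1}\le2^{-i-1}$. Consequently

$$\operatorname{dist}(\theta(s),2^{-i}\mathbb Z)=2^{-i-1}-|t_i|=2^{-i-2}-s_it_{i+1}.$$

The integral above thus equals $C_0-\mathcal T(\theta(s))$, with $C_0$ independent of $s$. ∎

The cubic $B$ satisfies $B_z=\frac32(a^2-z^2)$. Hence

$$F_z(x^s,z^s)=0,\qquad \ell_{i,z}(x^s,z^s)=0.\tag{3}$$

### 2.4 The optimal control problem

Introduce two row vectors $\psi_1,\psi_2\in\mathbb R^8$, and write $w=(x,z,\psi_1,\psi_2)\in\mathbb R^{25}$. The **residual** $E(w,w')=(e_0,\dots,e_4)$ is defined by

$$\begin{aligned}
e_0&=x'-F(x,z),\\
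e_i&=\psi_i'-\beta\psi_i+\psi_iF_x(x,z)+\ell_{i,x}(x,z)\qquad(i=1,2),\\
e_3&=az'-bz,\qquad e_4=z^2-a^2 .
\end{aligned}$$

It is a polynomial of degree 5, affine in $w'$. The **penalty** and the **corrected integrals** are

$$P=|x(0)-x_0|^2+\int_0^\infty e^{-11\gamma\sigma}|E|^2\,d\sigma,$$

$$X_i=-\psi_i(0)\big(x(0)-x_0\big)+\int_0^\infty e^{-\beta\sigma}\big(\ell_i(x,z)-\psi_ie_0\big)\,d\sigma\qquad(i=1,2).$$

The horizon is $T=1$ and the control is $(u,v)\in\mathbb R^{25}\times\mathbb R$. It determines a path $w$ through

$$t=e^{-\gamma\sigma},\qquad Y_t=\int_0^tu,\qquad w(\sigma)=\frac{Y_t}t,\qquad\text{so that}\quad w'=\gamma(w-u_t).\tag{4}$$

Set $W=\int_0^1|u|^2dt$, $Z=\int_0^1v\,dt$ and $\Pi=P+\int_0^1v^2dt$. With a constant $M>0$ fixed in Section 4.3, our problem is

$$\operatorname{Min}\ X_2+2Z+M(1+W)^N\,\Pi\qquad\text{s.t.}\quad Z-X_1+\theta\ge0,\quad Z+X_1-\theta\ge0.\tag{5}$$

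This problem has polynomial data. Indeed, for a polynomial $G$ and an integer $l>\deg G$,

$$\int_0^\infty e^{-l\gamma\sigma}G(w,w')\,d\sigma=\frac1\gamma\int_0^1t^{\,l-1}G\Big(\frac{Y_t}t,\gamma\Big(\frac{Y_t}t-u_t\Big)\Big)\,dt,$$

and the last integrand is a polynomial in $(t,Y,u)$. This applies to $P$, where $l=11$ and the degree is 10. It applies to $X_i$, where $l=N$ and the degree is 6. Moreover $w(0)=Y_1$.

The 31 states are $t$, $Y$, $W$, $Z$ and the three running integrals in $X_1$, $X_2$, $\Pi$. All start at $0$, and they are bounded when the control is. The degrees are bounded in terms of $N$ alone.

## 3 Upper estimate

For each $s$, define

$$\psi_i^s(\sigma)=\int_\sigma^\infty e^{-\beta(\tau-\sigma)}\,\ell_{i,x}(x^s,z^s)(\tau)\,\Gamma(\tau,\sigma)\,d\tau .$$

By (2), these functions are bounded uniformly in $s$, and they satisfy $e_i=0$. The path $w^s=(x^s,z^s,\psi_1^s,\psi_2^s)$ is therefore uniformly bounded and uniformly Lipschitz, and its residual vanishes almost everywhere.

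Through (4), this path corresponds to the control $u^s=w^s-(w^s)'/\gamma$. Let $R_0=\sup_s\|u^s\|_\infty<\infty$, and let $\mu^s$ be the classical control $(u^s,0)$. For this control, $\Pi=Z=0$ and $X_i=J_i(s)$. By Lemma 2, $\mu^s$ is feasible for the parameter $\theta(s)$ and has cost $\mathcal T(\theta(s))$. Every $\theta\in(0,1)$ has a binary expansion, so

$$V(\theta)\le\mathcal T(\theta)\qquad\text{for all }\theta\in(0,1)\text{ and }R>R_0.\tag{6}$$

## 4 Lower estimate

Let $u\in L^\infty$ and let $w$ be given by (4). Note that $\|w\|_\infty\le\|u\|_\infty$. For quantities depending on $\sigma$, we write $G_1\lesssim G_2$ when

$$G_1\le C(1+W)^ke^{k\gamma\sigma}\,G_2\quad\text{for all }\sigma\ge0 .$$

Here $k$ is a numerical constant, **independent of $N$** and of $\omega$. The constant $C$ may depend on the data of Section 2, but not on $u$, $\sigma$ or $M$. Finitely many exponents $k$ occur below, and we fix $N$ with $N\ge k+2$ for all of them.

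We have $1+\sigma\lesssim1$. From $|Y_t|^2\le tW$, (4) and the definition of $P$,

$$|w(\sigma)|\lesssim1,\qquad\int_0^\sigma|w'|^2\lesssim1,\qquad\int_0^\sigma|E|^2\lesssim P,\qquad|x(0)-x_0|+\int_0^\sigma|E|\lesssim\sqrt P.\tag{7}$$

By Fubini's theorem and $k\gamma<\beta$, every $G\ge0$ satisfies

$$\int_0^\sigma G\lesssim P\quad\Longrightarrow\quad\int_0^\infty e^{-\beta\sigma}G\,d\sigma\le C(1+W)^NP.\tag{8}$$

### 4.1 Reading the digits of a control

Let $z_j$ be the value of $z$ at the midpoint of $I_j$. Set $s_j=1$ if $z_j\ge0$ and $s_j=-1$ otherwise. Put $\delta=x-x^s$ and $\zeta=z-z^s$.

**Lemma 3.** *We have $|\delta(\sigma)|^2+\int_0^\sigma\zeta^2\lesssim P$.*

*Proof.* *The pair $(a,b)$.* This pair solves a rotation equation forced by two components of $e_0$. By (7), $|a-\sin\sigma|+|b-\cos\sigma|\lesssim\sqrt P$. Define

$$\tilde e_3=z'\sin\sigma-z\cos\sigma,\qquad\tilde e_4=z^2-\sin^2\sigma .$$

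Comparing with $e_3,e_4$ and using (7) again, we get

$$\int_0^\sigma(\tilde e_3^{\,2}+\tilde e_4^{\,2})\lesssim P.\tag{9}$$

*The variable $z$.* On $I_j$, write $\tau=\sigma-j\pi$ and $\chi=z-z_j\sin\tau$. Then $\chi$ vanishes at $\tau=\pi/2$, and $\chi'\sin\tau-\chi\cos\tau=(-1)^j\tilde e_3$. Multiply by $e^\tau\chi$ and integrate by parts. Both boundary terms vanish, so

$$(-1)^{j+1}\int_0^{\pi/2}e^\tau\chi\,\tilde e_3\,d\tau=\frac12\int_0^{\pi/2}e^\tau(\sin\tau+3\cos\tau)\chi^2\,d\tau\ge\frac12\int_0^{\pi/2}\chi^2\,d\tau .$$

The reflection $\tau\mapsto\pi-\tau$ treats the other half of $I_j$. Hence $\|\chi\|_{L^2(I_j)}\le C\|\tilde e_3\|_{L^2(I_j)}$. Next,

$$(z_j^2-1)\sin^2\tau=\tilde e_4-\chi\,(z+z_j\sin\tau),\qquad|z_j-s_j|\le|z_j^2-1| .$$

Taking $L^2(I_j)$ norms in the identity and using (7) and (9), we obtain $|z_j-s_j|\lesssim\sqrt P$ for $\sigma\in I_j$. Since $\zeta=\chi+(z_j-s_j)\sin\tau$, summation over the intervals meeting $[0,\sigma]$ gives $\int_0^\sigma\zeta^2\lesssim P$.

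*The variable $x$.* We have

$$\delta'=F(x,z^s)-F(x^s,z^s)+\tilde e_0,\qquad\tilde e_0=e_0+F(x,z)-F(x,z^s).$$

The nondecreasing function $\rho(\sigma)=e^{\gamma\sigma}\big(|\delta(0)|+\int_0^\sigma|\tilde e_0|\big)$ satisfies $\rho\lesssim\sqrt P$. By (1) and Gronwall's lemma, $|\delta|\le\rho$ up to the first time at which $|\delta|\ge1$. From that time on, $\rho\ge1$. Thus $\min(|\delta|,1)\le\rho$ at all times, and

$$|\delta|=\max(|\delta|,1)\min(|\delta|,1)\lesssim\sqrt P .\qquad∎$$

### 4.2 Second-order accuracy of the corrected integrals

**Lemma 4.** *There exists $C_*$ such that, for all $u\in L^\infty$ and $i=1,2$,*

$$|X_i-J_i(s)|\le C_*(1+W)^NP .$$

*Proof.* For fixed $\sigma$, consider the polynomial $G=\ell_i+\psi_i(\sigma)F$ in the variables $(x,z)$. The definitions of $e_0$ and $e_i$ give

$$e^{\beta\sigma}\big(e^{-\beta\sigma}\psi_i\delta\big)'=\big(e_i-G_x(x,z)\big)\delta+\psi_i\big(F(x,z)-F(x^s,z^s)+e_0\big).$$

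Add $\ell_i(x,z)-\psi_ie_0-\ell_i(x^s,z^s)$ to both sides, multiply by $e^{-\beta\sigma}$ and integrate. As $\psi_i\delta$ is bounded, we find

$$X_i-J_i(s)=\int_0^\infty e^{-\beta\sigma}\Big[G(x,z)-G(x^s,z^s)-G_x(x,z)\delta+e_i\delta\Big]d\sigma .$$

By (3), $G_z(x^s,z^s)=0$. By Taylor's formula and (7), the absolute value of the bracket is $\lesssim|\delta|^2+\zeta^2+|E|^2$. We conclude with Lemma 3, (7) and (8). ∎

### 4.3 The value

We fix $M=3C_*+1$. Let $\mu$ be a feasible Young measure for (5). Let $u$ be the barycenter of its first 25 components, and let $s$ be the sequence of digits of $u$.

Replacing $\mu$ by its barycenter leaves $w$, $X_1$, $X_2$ and $Z$ unchanged, because their integrands are affine in the control. By Jensen's inequality, it does not increase $W$ or $\Pi$. Hence the estimates of Lemmas 3 and 4 hold with $W=W(\mu)$ and with $\Pi=\Pi(\mu)$ in place of $P$.

Put $\Delta=C_*(1+W)^N\Pi$. By Lemmas 2 and 4 and the constraints,

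$$X_2\ge\mathcal T(\theta(s))-\Delta,\qquad Z\ge|X_1-\theta|\ge|\theta(s)-\theta|-\Delta .$$

Since $\mathcal T$ is 1-Lipschitz, the cost of $\mu$ satisfies

$$X_2+2Z+M(1+W)^N\Pi\ \ge\ \mathcal T(\theta)+|\theta(s)-\theta|+\Pi.\tag{10}$$

Together with (6), this gives $V=\mathcal T$. In view of Lemma 1, assertions 1 and 2 of Theorem A are proved.

### 4.4 Solutions and growth

From now on, $R>R_0$ is fixed and the constants $C$ may depend on it.

**Lemma 5.** *For every $\mu\in\mathcal M^Y(B_R)$ with digits $s$, we have $d_2(\mu,\mu^s)^{2N+2}\le C\,\Pi$.*

*Proof.* The difference $\hat\psi=\psi_i-\psi_i^s$ is bounded and solves

$$\hat\psi'=\beta\hat\psi-\hat\psi F_x(x^s,z^s)+\hat e,\qquad|\hat e|\le|e_i|+C(|\delta|+|\zeta|),$$

where $e_i$ is the residual of the barycenter. By (7) and Lemma 3, $\int_0^\sigma|\hat e|\lesssim\sqrt\Pi$. Variation of constants, (2) and $N\ge k+2$ then give

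$$|\hat\psi(\sigma)|\le\int_\sigma^\infty e^{-(\beta-\gamma)(\tau-\sigma)}|\hat e(\tau)|\,d\tau\lesssim\sqrt\Pi .$$

Consequently $\int_0^\sigma|w-w^s|^2\lesssim\Pi$.

For a control value $(u,v)\in B_R$, put $w'_u=\gamma(w-u)$, and compare $E(w,w_u')$ with $E(w^s,(w^s)')=0$. The components $e_0,e_1,e_2$ control the derivatives of $x,\psi_1,\psi_2$. The component $e_3$ controls the derivative of $z$ with the factor $\sin\sigma$. This yields

$$\sin^2\!\sigma\,|u-u^s_t|^2\le C\big(|E(w,w'_u)|^2+|w-w^s|^2\big).$$

Integrate against $e^{-\beta\sigma}d\mu_t\,d\sigma$, and use (8) and $N\ge11$. With $\varrho(t)=t^{N-1}\sin^2\sigma(t)$ and $G(t)=\int(|u-u_t^s|^2+v^2)\,d\mu_t$, we obtain $\int_0^1\varrho\,G\,dt\le C\Pi$. Moreover,

$$\int_0^1\varrho^{-1/N}dt=\gamma\int_0^\infty e^{-\gamma\sigma/N}|\sin\sigma|^{-2/N}d\sigma<\infty .$$

Since $G$ is bounded, Hölder's inequality gives

$$\int_0^1G\le C\int_0^1G^{\frac1{N+1}}\le C\Big(\int_0^1\varrho\,G\Big)^{\frac1{N+1}}\Big(\int_0^1\varrho^{-1/N}\Big)^{\frac N{N+1}}\le C\,\Pi^{\frac1{N+1}}.\qquad∎$$

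*Proof of assertion 3.* By (10), a solution satisfies $\Pi=0$ and $\theta(s)=\theta$. By Lemma 5, it equals $\mu^s$. The solutions are therefore in bijection with the binary expansions of $\theta$.

Replace $v=0$ by a small positive constant. The image under $\Phi_y$ of the resulting $\xi_T$ is a positive multiple of $(1,1)$. Since $K=\mathbb R_+^2$, condition (Q) holds. The same direction gives the classical Mangasarian–Fromovitz condition.

The dynamics is affine in the control, except for the two convex integrands of $W$ and $\Pi$. These two states occur neither in $f$ nor in $\Phi$, and the cost is nondecreasing in them. Their costates are thus nonnegative constants. For every $\lambda$, the Hamiltonian is then convex in the control, so $\Lambda^P=\Lambda^L$. ∎

*Proof of assertion 4.* By the Borel–Cantelli lemma, almost every $\theta$ admits $c>0$ such that $\operatorname{dist}(\theta,2^{-n}\mathbb Z)\ge c\,4^{-n}$ for all $n$. Fix such a $\theta=\theta(\bar s)$.

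Let $s\neq\bar s$, and let $n$ be the first index at which they differ. A point of $2^{-n-1}\mathbb Z$ lies in the closed interval between $\theta(s)$ and $\theta$. Hence $|\theta(s)-\theta|\ge c\,4^{-n-1}$.

On $[0,n\pi]$, the pairs $(x^s,z^s)$ and $(x^{\bar s},z^{\bar s})$ coincide. There, $\psi_i^s-\psi_i^{\bar s}$ solves the homogeneous adjoint equation. By (2), this difference and its derivative are bounded by $Ce^{-(\beta-\gamma)(n\pi-\sigma)}$. Since $|dt|=\gamma e^{-\gamma\sigma}d\sigma$ and $2(\beta-\gamma)>\gamma$,

$$\|u^s-u^{\bar s}\|_2^2\le Ce^{-\gamma n\pi}=C\,2^{-n/N}.$$

Therefore $d_2(\mu^s,\mu^{\bar s})^{4N}\le C|\theta(s)-\theta|$ for every $s$. By Lemma 5 and the triangle inequality, every $\mu$ with digits $s$ satisfies

$$d_2(\mu,\mu^{\bar s})^{4N}\le C\big(\Pi+|\theta(s)-\theta|\big).$$

With (10), this is growth of order $\kappa=4N$. Theorem A is proved. ∎

**Remark.** If $\|u-u^s\|_\infty<1$, then $u$ has digits $s$ and $P=O(\|u-u^s\|_\infty^2)$. By Lemma 4, $X_1$ and $X_2$ are stationary at $u^s$. At every solution, the multiplier set is thus the whole segment $\{\lambda\in\mathbb R_-^2:\lambda_1+\lambda_2=-2\}$, on which $L_\theta$ ranges over $[-2,2]$. Lemma 7 below shows that quadratic growth confines such behavior to countably many parameters.

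## 5 Estimates under quadratic growth

We return to the general problem of Section 1.1. For $\theta\in\Theta_2$, the solution $\bar u$ is unique. We write its growth constant as $2\alpha$.

**Lemma 6.** *Let $\theta\in\Theta_2$.*

1. *Some $\lambda\in\Lambda^P$ satisfies, for a.a. $t$ and all $u\in B_R$,*
$$H[p_t^\lambda](u,\bar y_t,\theta)-H[p^\lambda_t](\bar u_t,\bar y_t,\theta)\ge\alpha|u-\bar u_t|^2.\tag{11}$$
2. *For every critical $\nu$, we have $\sup_{\lambda\in\Lambda^P}\Omega[\lambda](\nu)\ge2\alpha\|\nu\|_2^2$.*
3. *If $h_n\to0$ and $u_n$ is a classical solution of $(\mathcal P_{\theta+h_n})$, then $\|u_n-\bar u\|_2^2=O(|h_n|)$.*

*Proof.* 1. The control $\bar u$ remains the unique solution when the integral $\alpha\,d_2(\mu,\bar u)^2$ is subtracted from the cost. Apply Pontryagin's principle to this modified problem. By (Q), the cost multiplier is nonzero. After normalization, the minimum condition is (11).

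2. Adding (11) at two times gives $2\alpha|\bar u_t-\bar u_{t'}|^2\le C|t-t'|$. So $\bar u$ has a continuous representative, along which $H_u=0$ and $H_{uu}\ge2\alpha I$. By the implicit function theorem, $\bar u_t$ is locally a smooth function of $(\bar y_t,p_t^\lambda)$. The state and costate equations then show that $\bar u$ is $C^\infty$.

After adding time and $\int|u-\bar u_t|^2$ as states, the modified problem fits Section 1.1 and satisfies (Q). Its Pontryagin multipliers belong to $\Lambda^P$, its critical directions are unchanged, and its quadratic form is $\Omega[\lambda](\nu)-2\alpha\|\nu\|_2^2$. Regard it as a constant family. Then (E) holds trivially, and (F2) forces $Q^\pm\ge0$. This proves the claim.

3. The cost and the constraints are Lipschitz in $(\mu,\theta)$ for the distance $d_1$. Applying (F1) to $\bar u$ gives $V(\theta+h_n)\le V(\theta)+O(|h_n|)$. By Section 1.3, $d_1(u_n,\bar u)\to0$.

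Apply (F1) to $u_n$ at the parameter $\theta$. We obtain a feasible $\mu_n$ with $d_1(\mu_n,u_n)=O(|h_n|)$ and cost at most $V(\theta)+O(|h_n|)$. Quadratic growth gives $d_2(\mu_n,\bar u)^2=O(|h_n|)$. We conclude with $d_2(\mu_n,u_n)^2\le2R\,d_1(\mu_n,u_n)$. ∎

**Lemma 7.** *The set of $\theta\in\Theta_2$ at which $L_\theta$ is not constant on $\Lambda^L$ is at most countable.*

*Proof.* Suppose that it is uncountable. At each of its points, choose $\lambda$ satisfying (11), and $\tilde\lambda\in\Lambda^L$ with $L_\theta(\tilde\lambda)\ne L_\theta(\lambda)$. Pass to an uncountable subset on which the same $\alpha$ works and the same constraints are active.

An uncountable subset of a Euclidean space contains a non-isolated point. Hence some of the chosen triples satisfy

$$(\theta+h_n,\lambda_n,\tilde\lambda_n)\to(\theta,\lambda,\tilde\lambda),\qquad h_n\ne0 .$$

Let $u_n$ and $\bar u$ be the associated solutions. By Lemma 6, the increment $\Delta_n=(u_n-\bar u,h_n)$ satisfies $\|\Delta_n\|_2^2=O(|h_n|)$. The states and costates therefore converge uniformly. Adding the inequalities (11) for $\lambda_n$ and for $\lambda$ now gives $\|u_n-\bar u\|_\infty\to0$.

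Set $G(u,\theta')=\Phi(y_T[u,\theta'],\theta')$. This map is smooth near $(\bar u,\theta)$ in $L^\infty\times\mathbb R$. The first and second variational equations give, for $\mathbf u,\mathbf u'$ near that point,

$$|G''(\mathbf u)\Delta^2|\le C\|\Delta\|_2^2,\qquad|(G''(\mathbf u)-G''(\mathbf u'))\Delta^2|\le C\|\mathbf u-\mathbf u'\|_\infty\|\Delta\|_2^2 .$$

Put $\eta=\tilde\lambda-\lambda$. As a difference of Lagrange multipliers, it satisfies

$$\eta\,G_u(\bar u,\theta)=0,\qquad D:=\eta\,G_\theta(\bar u,\theta)=L_\theta(\tilde\lambda)-L_\theta(\lambda)\neq0 .$$

Define $\eta_n\to\eta$ and $D_n\to D$ in the same way at $(u_n,\theta+h_n)$. Both $\eta$ and $\eta_n$ are supported on the common active set, where $G$ vanishes at both points.

Expand $\eta G$ from $(\bar u,\theta)$ to $(u_n,\theta+h_n)$, and $\eta_nG$ in the reverse direction:

$$\begin{aligned}0&=\phantom{-}Dh_n+\tfrac12\eta\,G''(\bar u,\theta)\Delta_n^2+o(|h_n|),\\ 0&=-D_nh_n+\tfrac12\eta\,G''(\bar u,\theta)\Delta_n^2+o(|h_n|).\end{aligned}$$

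Subtracting gives $(D+D_n)h_n=o(|h_n|)$, which contradicts $D\ne0$. ∎

*Proof of Theorem B.* Let $\theta\in\Theta_2$ lie outside the set of Lemma 7. Then $L_\theta$ is constant on $\Lambda^L\supset\Lambda^P\neq\emptyset$. Hence (E) holds and $S^\pm=\Lambda^P$ for both signs. The first two parts of Lemma 6 give (S), and (F3) gives the expansions, with $V'(\theta)=L_\theta$. ∎

**Remark.** The exceptional set can be nonempty. Take $T=1$ and $R=1/2$, and minimize $\int u^2-(\int u)^3$ subject to $\int u^2\ge\theta$. Then $0\in\Theta_2$, while the Cauchy–Schwarz inequality gives $V(\theta)=\theta-\theta^{3/2}$ for $0\le\theta\le1/4$.

## References

[1] J.F. Bonnans, L. Pfeiffer & O.S. Serea. Sensitivity analysis for relaxed optimal control problems with final-state constraints. Poster and Inria Research Report 7977, 2012; *Nonlinear Analysis*, 2013.

[2] J.F. Bonnans & A. Shapiro. *Perturbation analysis of optimization problems.* Springer, 2000.

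[3] P. Cannarsa & C. Sinestrari. *Semiconcave functions, Hamilton–Jacobi equations, and optimal control.* Birkhäuser, 2004.

[4] D. Drusvyatskiy, A.D. Ioffe & A.S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694.

[5] M. Hata & M. Yamaguti. The Takagi function and its generalization. *Japan Journal of Applied Mathematics*, 1984.

[6] I. Kupka. Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proceedings of the AMS*, 1965.

[7] A. Lerario, L. Rizzi & D. Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.

[8] A. Lerario, L. Rizzi & D. Tiberio. A sub-Riemannian endpoint map with no regular values. arXiv:2609.05991.

[9] J.C. Oxtoby. Stepanoff flows on the torus. *Proceedings of the AMS*, 1953.

[10] N.A. Pierce & M.B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 2000.

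[11] L. Rifford. Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry. *Journal of Dynamical and Control Systems*, 2023.

[12] J.E. Spingarn & R.T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 1979.

[13] B. Wang & I. Zelenko. An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps. arXiv:2610.24080.
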